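# On the Optimal Energy of the Serial and Parallel Hopfield Models with Random Weights

Claude

*Autonomous unpublished manuscript*

The main result is that the three convergent versions of the Hopfield model have asymptotically the same optimal energy when the weights are random and the thresholds are zero. The versions are (1) serial operation with symmetric weights, (2) fully parallel operation with symmetric weights, and (3) fully parallel operation with antisymmetric weights. The pairs of opposite weights are assumed independent and identically distributed, with mean zero, equal variances and finite third moments. We show that at every temperature, and for every correlation between opposite weights, the limiting free energy of the parallel (Little) model is twice that of the Sherrington–Kirkpatrick model. When the correlation is nonnegative, independent centered Gaussian thresholds of a common variance are also allowed. The symmetric case proves a prediction made by Brunetti, Parisi and Ritort in 1992. The proof uses the Gaussian correlation inequality to reduce all the cases to one simpler model.

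## I. INTRODUCTION

### A. What Does a Network Optimize?

A network of order $n$ consists of an $n\times n$ weight matrix $W$ and a threshold vector $T$. Its states are the vectors $x\in\{-1,1\}^n$. Updating node $i$ replaces $x_i$ by the sign of $(Wx-T)_i$. The *serial* mode updates one node at a time, and the *fully parallel* mode updates all nodes together. There are two energy functions,

$$E_1(x)=x^\top Wx-2\,x\cdot T,\qquad E_2(x,y)=x^\top Wy-(x+y)\cdot T,$$

and three classical convergence theorems.

1. For symmetric $W$ with nonnegative diagonal, serial operation never decreases $E_1$ and ends in a stable state [2].
2. For symmetric $W$, fully parallel operation never decreases $E_2(x(t),x(t-1))$ and ends in a cycle of length at most 2 [3].
3. For antisymmetric $W$, with $T=0$ and no ties, the same quantity never decreases and the network ends in a cycle of length 4 [4].

Bruck [1] asked whether these cases are inherently different. He showed that the second and third are instances of the first, run on networks with $2n$ and $4n$ nodes, and that the first is a local search for a minimum cut. This identifies the three search procedures, but it does not compare the optima they search for. *Does a network gain energy by being allowed to oscillate?*

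The question also has a version with noise. Suppose an updated node takes the value $\pm1$ with probability proportional to $\exp(\pm\beta(Wx-T)_i)$. For symmetric $W$ with zero diagonal, the stationary laws of a state in the serial mode and of two consecutive states in the parallel mode are Gibbs measures [5], [6]. Their normalizing constants are

$$Z_1=\sum_x e^{\beta E_1(x)/2},\qquad Z_2=\sum_{x,y}e^{\beta E_2(x,y)}.$$

The second system is called the Little model. We use the same definition of $Z_2$ for every $W$.

### B. Three Simple Examples

Take $T=0$. For an individual matrix the two optima may or may not agree.

*Example 1:* Let $n$ be even, and let $W$ have zero diagonal and all other entries $-1$. Then $\max E_1=n$, while $\max E_2=n^2-n$.

*Example 2:* Let $W$ be positive semidefinite. Then $2x^\top Wy\le x^\top Wx+y^\top Wy$, so $\max E_2=\max E_1$.

*Example 3:* Let $W\ne0$ be antisymmetric. Then $E_1$ vanishes identically, while $\max E_2>0$.

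About half the eigenvalues of a random symmetric matrix are negative, so Example 2 does not decide the typical case.

### C. Random Weights

From now on $W=M/\sqrt n$, where $M$ has zero diagonal. The pairs $(M_{ij},M_{ji})$, $i<j$, are independent and have a common law that does not depend on $n$. Both entries have mean 0, variance 1 and finite third absolute moment. We put

$$\eta=\mathbb E\,M_{ij}M_{ji}\in[-1,1].$$

Thus $W$ is symmetric for $\eta=1$ and antisymmetric for $\eta=-1$. The thresholds are independent $N(0,h^2)$ variables, independent of $M$. The value $h=0$ means $T=0$.

For $\eta=1$, the serial system is the Sherrington–Kirkpatrick (SK) model. Its free energy $n^{-1}\log Z_1$ converges to a constant $P(\beta,h)$ given by the Parisi formula [7]–[9]. Hence $n^{-1}\max E_1\to2P_*(h)$, where

$$P_*(h)=\lim_{\beta\to\infty}P(\beta,h)/\beta .$$

Numerically, $P_*(0)\approx0.763$.

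For the parallel system with $h=0$, the closest earlier work is the following.

- Brunetti, Parisi and Ritort [10] argued by the replica method that the Little model with independent entries has the thermodynamics of the SK model. They reached the same conclusion for symmetric weights by simulation.
- With independent entries, the Little model is the balanced bipartite SK model. In that case the prediction is a theorem, by Bates and Sohn [11] and Chen, Issa and Mourrat [12].
- Mourrat [13], [14] bounded the free energy of general nonconvex models by the solution of an infinite-dimensional Hamilton–Jacobi equation. See [15] for an account of recent exact results of this kind.

To our knowledge, the identification with the SK model has not been proved for any $\eta\neq0$. These models are not multi-species models in the sense of [11], [12], because their covariance involves the overlap of $x$ in one configuration with $y$ in another. Guerra's bound [7] does not apply directly either, because the covariance is not convex.

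### D. The Result

**Theorem 1:** Let $-1\le\eta\le1$ and $h\ge0$, with $h=0$ if $\eta<0$. For every $\beta>0$, as $n\to\infty$,

$$\frac1n\log Z_2\to2P(\beta,h),\qquad \frac1n\max_{x,y}E_2(x,y)\to2P_*(h)$$

in mean square.

**Corollary:** Let the weights be Gaussian and $T=0$. Each of the following equals $(2P_*(0)+o(1))\,n$ in probability:

1. the largest value of $E_1$ at a stable state of the symmetric network;
2. the largest value of $E_2$ on a cycle of length at most 2 of the symmetric network;
3. the largest value of $E_2$ on a cycle of length 4 of the antisymmetric network.

*Proof:* Almost surely there are no ties. A run started at a global maximum of its energy keeps that energy and ends in a stable state or a cycle of the stated length. The values of the global maxima are given by the Parisi formula and Theorem 1. $\square$

Theorem 1 also evaluates a matrix norm. For a uniformly random symmetric or antisymmetric matrix with entries $\pm1$ off the diagonal and zeros on it,

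$$\|M\|_{\infty\to1}=\max_{x,y}x^\top My=(2P_*(0)+o(1))\,n^{3/2}.$$

In Section II we prove the lower bound and reduce the upper bound to a model with independent couplings. In Section III we bound that model, first for $\eta\ge0$ and then for $\eta<0$. One interpolation argument, needed only for $\eta<0$, is in the Appendix.

## II. THE MODEL AND A CORRELATION INEQUALITY

Until Section III-D the weights are jointly Gaussian. We use two standard facts about a centered Gaussian family $H(\sigma)$ and summable positive weights $\mu_\sigma$ [18].

First, for fixed weights, $\log\sum_\sigma\mu_\sigma e^{H(\sigma)}$ has sub-Gaussian fluctuations on the scale of the largest standard deviation of $H$. Second, suppose the covariance of $H$ is affine in a parameter $s$, with slope $\dot C$, and the weights are independent of $H$. Then

$$\frac d{ds}\,\mathbb E\log\sum_\sigma\mu_\sigma e^{H(\sigma)}=\frac12\,\mathbb E\big\langle\dot C(\sigma,\sigma)-\dot C(\sigma,\sigma')\big\rangle. \tag{1}$$

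The brackets average over independent samples $\sigma,\sigma'$ from the corresponding Gibbs measure.

### A. The Lower Bound

This is a Gaussian comparison of the kind used for the bipartite model in [11].

**Lemma 1:** Under the assumptions of Theorem 1, $\liminf n^{-1}\mathbb E\log Z_2\ge2P(\beta,h)$.

*Proof:* For two configurations $(x,y)$ and $(x',y')$, put $Q_{xx}=x\cdot x'/n$ and $Q_{xy}=x\cdot y'/n$, and define $Q_{yx}$ and $Q_{yy}$ likewise. The covariance of the family $x^\top Wy$ is

$$n(Q_{xx}Q_{yy}+\eta\,Q_{xy}Q_{yx})+O(1).$$

Let $W'$ and $W''$ be two symmetric Gaussian weight matrices whose corresponding entries have correlation $|\eta|$. Let $Z'$ be obtained from $Z_2$ by replacing $x^\top Wy$ with $\frac12(x^\top W'x+y^\top W''y)$. Then $Z'$ is a product of two SK partition functions, so $n^{-1}\mathbb E\log Z'\to2P(\beta,h)$. The new covariance minus the old one is

$$\frac n2\Big[(Q_{xx}-Q_{yy})^2+|\eta|\,\big(Q_{xy}-\operatorname{sgn}(\eta)\,Q_{yx}\big)^2\Big]+O(1). \tag{2}$$

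If $\eta\ge0$, the bracket is nonnegative and vanishes when the two configurations coincide. So (1) gives $\mathbb E\log Z_2\ge\mathbb E\log Z'-O(1)$.

If $-1<\eta<0$, restrict both sums to $|x\cdot y|\le\delta n$, and call the second one $Z'_\delta$. For coinciding configurations, (2) is now at most $2\delta^2n+O(1)$. Hence

$$\mathbb E\log Z_2\ge\mathbb E\log Z'_\delta-\beta^2\delta^2n-O(1).$$

Chatterjee's disorder chaos theorem [17] concerns two SK models without external field whose weights have a fixed correlation in $[0,1)$. It states that independent Gibbs samples $x,y$ from the two models satisfy $\mathbb E\langle(x\cdot y/n)^2\rangle\to0$. Thus $Z'_\delta/Z'\to1$ in probability. By concentration, $\mathbb E\log Z'_\delta=\mathbb E\log Z'-o(n)$. Now let $\delta\to0$.

Finally, (1) shows that $n^{-1}\mathbb E\log Z_2$ is Lipschitz in $\eta$, uniformly in $n$. This covers $\eta=-1$. $\square$

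### B. An Inequality for Sums of Hyperbolic Cosines

Royen's Gaussian correlation inequality [16] states that $\gamma(K\cap L)\ge\gamma(K)\gamma(L)$ for every centered Gaussian measure $\gamma$ on $\mathbb R^d$ and all closed convex sets $K,L$ symmetric about the origin.

Call a random variable a *cosh sum* if it has the form $\sum_jc_j\cosh g_j$. Here the $c_j$ are summable positive constants, and the $g_j$ are jointly Gaussian and centered, with bounded variances.

**Lemma 2:** Let $A$ and $B$ be cosh sums built from one jointly Gaussian family. Let $\tilde B$ be a copy of $B$ independent of $A$. Then

$$\mathbb E\log(A+B)\le\mathbb E\log(A+\tilde B).$$

*Proof:* For finite sums, the sublevel sets of $A$ and $B$ are convex and symmetric. Integrating Royen's inequality over the levels gives, for $s>0$,

$$\mathbb E\,e^{-s(A+B)}\ge\mathbb E\,e^{-sA}\;\mathbb E\,e^{-sB}=\mathbb E\,e^{-s(A+\tilde B)}.$$

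Bounded convergence extends this to infinite sums. Now use

$$\log z=\int_0^\infty(e^{-s}-e^{-sz})\,\frac{ds}s.$$

Fubini's theorem applies because cosh sums are integrable and bounded away from zero. $\square$

### C. Reduction to Independent Couplings

Write a configuration as $\sigma=(u,v)$, where $u=(x+y)/2$ and $v=(x-y)/2$. In a cycle of length 2, $u$ records the nodes that stay fixed and $v$ records those that oscillate. For two configurations put

$$R_1=\frac{u\cdot u'}n,\qquad R_2=\frac{v\cdot v'}n,\qquad \xi(R)=(R_1+R_2)^2+\eta\,(R_1-R_2)^2.$$

**Theorem 2:** There is a centered Gaussian family $H^\circ(\sigma)$ with covariance $n\xi(R)$, independent of $T$, such that

$$\mathbb E\log Z_2\le\mathbb E\log Z^\circ,\qquad Z^\circ=\sum_\sigma e^{\beta H^\circ(\sigma)-2\beta\,T\cdot u}.$$

*Proof:* Put $\tau_i=x_iy_i$. Then

$$x^\top Wy=\sum_{i<j}x_ix_j\,J_{ij}(\tau_i,\tau_j),\qquad J_{ij}(a,b)=J_{ji}(b,a)=W_{ij}\,b+W_{ji}\,a.$$

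Each edge carries four couplings $J_{ij}(\pm1,\pm1)$, of variances $2(1+\eta ab)/n$. Different edges are independent, but the four couplings on one edge are not. We remove this dependence one node at a time.

At node $i$, condition on the couplings of all edges not incident to $i$, and on all thresholds except $T_i$. Write the partition function as $A+B$, where $A$ contains the terms with $\tau_i=1$ and $B$ contains those with $\tau_i=-1$. After summation over $x_i$, these are positive combinations of terms

$$\cosh\Big(\beta\sum_{j\ne i}x_jJ_{ij}(1,\tau_j)-2\beta T_i\Big)\quad\text{and}\quad\cosh\Big(\beta\sum_{j\ne i}x_jJ_{ij}(-1,\tau_j)\Big),$$

respectively. Replace the family $(J_{ij}(-1,b))_{j,b}$ by a copy independent of everything else. By Lemma 2, the expected logarithm does not decrease. The variances are unchanged and different edges remain independent, so the step can be repeated at the next node.

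Once both ends of an edge have been treated, its four couplings are independent. Observe that $x_ix_i'\mathbf 1\{\tau_i=\tau_i'\}=u_iu_i'+v_iv_i'$, and that multiplying this quantity by $\tau_i$ gives $u_iu_i'-v_iv_i'$. The final covariance is therefore

$$n\,\xi(R)-\frac{1+\eta}n\,\#\{i:\tau_i=\tau_i'\}.$$

To cancel the last term, add $\sum_ig_i(\tau_i)$, where the $g_i(\pm1)$ are new independent centered Gaussians of variance $(1+\eta)/n$. By Jensen's inequality this does not decrease the expected logarithm. $\square$

## III. A UNIFIED APPROACH TO THE UPPER BOUND

Let $Z^\circ_m$ be the part of $Z^\circ$ in which $x\cdot y=mn$, and put $L_m=n^{-1}\mathbb E\log Z^\circ_m$. There are $n+1$ possible values of $m$. By concentration,

$$n^{-1}\mathbb E\log Z^\circ\le\max_mL_m+o(1). \tag{3}$$

It remains to bound $L_m$. The function $\xi$ is convex exactly when $\eta\ge0$, so there are two cases. We first set up the tools they share.

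### A. The Parisi Recursion

Take exponents $0\le\zeta_0\le\dots\le\zeta_k\le1$ and independent centered Gaussian vectors $g_0,\dots,g_k$ in $\mathbb R^d$, with covariances $C_0,\dots,C_k$. Let $f$ be the logarithm of a finite sum of exponentials of affine functions. Define

$$\Psi_k=f,\qquad\Psi_{l-1}(X)=\frac1{\zeta_l}\log\mathbb E\,e^{\zeta_l\Psi_l(X+g_l)},\qquad V[f]=\Psi_{-1}(0).$$

An exponent 0 means a plain expectation. The value $V[f]$ is continuous in all the data. Adjacent levels with equal exponents can be merged. Also, $V$ is additive when $f$ is a sum of functions of independent groups of coordinates.

Let $S_l=g_0+\dots+g_l$ and $S_{-1}=0$. Write $\hat{\mathbb E}$ for the law under which $g_l$, given the past, has density $e^{\zeta_l(\Psi_l(S_l)-\Psi_{l-1}(S_{l-1}))}$ relative to its Gaussian law. Evaluate the derivatives of each $\Psi_l$ at $S_l$. Differentiating the recursion shows that $\nabla\Psi_l$ is a martingale and that

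$$\nabla^2\Psi_{l-1}=\hat{\mathbb E}\big[\nabla^2\Psi_l\mid S_{l-1}\big]+\zeta_l\,\widehat{\operatorname{Cov}}\big(\nabla\Psi_l\mid S_{l-1}\big). \tag{4}$$

In particular, every $\Psi_l$ is convex. The heat equation and (4) give

$$2\,\frac{\partial V}{\partial C_l}=\hat{\mathbb E}\big[\nabla^2\Psi_l+\zeta_l\nabla\Psi_l\nabla\Psi_l^\top\big]=\hat{\mathbb E}\big[\nabla^2\Psi_{l-1}+\zeta_l\nabla\Psi_{l-1}\nabla\Psi_{l-1}^\top\big]. \tag{5}$$

This holds along every segment of positive semidefinite covariances.

A *path* is a nonnegative, nondecreasing, right-continuous step function $q$ on $[0,1)$. We write $q(1)$ for its final value and $\int q$ for its integral. Given a partition $0=\zeta_0<\dots<\zeta_k<\zeta_{k+1}=1$, let $\mathcal Q_\zeta$ be the cone of paths that take a constant value $q_l$ on each $[\zeta_l,\zeta_{l+1})$. The jumps are $\Delta q_l=q_l-q_{l-1}$, with $q_{-1}=0$.

Let $G(q)=V[\log2\cosh]$ in dimension one, with $C_l=\Delta q_l$. The Parisi formula [7], [8] states that

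$$P(\beta,h)=\inf_{p(1)=1}\mathcal P(p),\qquad\mathcal P(p)=G(\beta^2h^2+\beta^2p)-\frac{\beta^2}2\,p(1)+\frac{\beta^2}4\Big(1+\int p^2\Big). \tag{6}$$

We also use the Ruelle cascade of the partition. It is a random probability vector $(\nu_\alpha)$ on the leaves $\alpha\in\mathbb N^k$ of a rooted tree. Attach an independent copy of $g_l$ to each vertex of depth $l$, and let $X_\alpha$ be the sum along the branch to $\alpha$. Let $\alpha\wedge\alpha'$ be the depth of the last common vertex of two branches. The following properties are standard [18, Ch. 2].

- **(C1)** $\mathbb E\log\sum_\alpha\nu_\alpha e^{f(X_\alpha)}=V[f]$.
- **(C2)** $\mathbb E\big|\log\sum_\alpha\nu_\alpha e^{f(X_\alpha)}-\Psi_0(g_0)\big|$ is bounded in terms of the partition alone.
- **(C3)** If two leaves are drawn independently with weights proportional to $\nu_\alpha e^{f(X_\alpha)}$, then $\alpha\wedge\alpha'=l$ with overall probability $\zeta_{l+1}-\zeta_l$.

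For $a,b\in\mathcal Q_\zeta$, let $z_i^a(\alpha)$ and $z_i^b(\alpha)$, $1\le i\le n$, be independent fields on the tree, with covariances $a_{\alpha\wedge\alpha'}$ and $b_{\alpha\wedge\alpha'}$. Put

$$q=\frac{a+b}4,\qquad c=\frac{a-b}4 .$$

For $t\ge0$ define

$$F(t,a,b)=\frac1n\,\mathbb E\log\sum_\alpha\sum_{x\cdot y=mn}\nu_\alpha\,e^{\sqrt t\,H^\circ(\sigma)+u\cdot z^a(\alpha)+v\cdot z^b(\alpha)-2\beta T\cdot u}-\frac t2(1+\eta m^2)-q(1)-m\,c(1).$$

Thus

$$L_m=F(\beta^2,0,0)+\frac{\beta^2}2(1+\eta m^2). \tag{7}$$

The subtracted terms in $F$ cancel the diagonal term of (1). So the derivative of $F$ in a direction $(\dot t,\dot a,\dot b)$ is

$$-\frac12\,\mathbb E\big\langle\dot t\,\xi(R)+\dot a_{\alpha\wedge\alpha'}R_1+\dot b_{\alpha\wedge\alpha'}R_2\big\rangle. \tag{8}$$

At $t=0$, insert the factor $e^{\lambda(x\cdot y-mn)}$ and drop the constraint on $x\cdot y$. The nodes then separate. Since $u_iz_i^a+v_iz_i^b=x_i\frac{z_i^a+z_i^b}2+y_i\frac{z_i^a-z_i^b}2$, property (C1) gives, for every real $\lambda$,

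$$F(0,a,b)\le V[f_\lambda]-\lambda m-q(1)-m\,c(1),\qquad f_\lambda(X,Y)=\log\sum_{x,y=\pm1}e^{xX+yY+\lambda xy}. \tag{9}$$

In this two-dimensional recursion, the coordinates of $g_l$ have variance $\Delta q_l$ and covariance $\Delta c_l$. At level 0, both coordinates also receive the same $N(0,\beta^2h^2)$ variable.

### B. Nonnegative Correlation

We apply Guerra's interpolation [7]. The rescaling of the exponents is borrowed from the bounds for coupled SK models of Talagrand [8] and Chen [19].

**Lemma 3:** If $0\le\eta\le1$, then $L_m\le2P(\beta,h)$ for all $n$ and $m$.

*Proof:* Take a path $p$ with $p(1)=1$ and list its jumps in order. Split one jump in two if necessary, so that an initial group of jumps has sum $|m|$. Move each jump of this group from its position $\zeta$ to $\zeta/(1+\eta)$.

Call the new path $r$, and put $r'=\operatorname{sgn}(m)\min(r,|m|)$. For any path $\rho$ we have $\int(\rho(1)^2-\rho^2)=\sum_l\zeta_l\,\Delta(\rho^2)_l$. Therefore

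$$\int(1-r^2)+\eta\int(m^2-r'^2)=\int(1-p^2). \tag{10}$$

Both $a=2\beta^2(r+\eta r')$ and $b=2\beta^2(r-\eta r')$ are paths. They give $q=\beta^2r$ and $c=\beta^2\eta r'$. By (8),

$$\frac d{ds}F\big(s\beta^2,(1-s)a,(1-s)b\big)=\frac{\beta^2}2\,\mathbb E\big\langle r^2+\eta r'^2-(R_1+R_2-r)^2-\eta(R_1-R_2-r')^2\big\rangle,$$

where $r$ and $r'$ are evaluated at level $\alpha\wedge\alpha'$. Discard the last two terms and integrate using (C3). Then (7), (9) with $\lambda=0$, and (10) give

$$L_m\le V[f_0]-\frac{\beta^2}2\int(1-p^2). \tag{11}$$

We compare the recursion for $f_0(X,Y)=\log2\cosh X+\log2\cosh Y$ with two copies of the one-dimensional recursion for $p$. At a jump that was not moved, the two coordinates are independent and the exponent is the original one. At a moved jump, the correlation is $\pm\eta$ and the exponent is divided by $1+\eta$.

For Gaussians $g,g'$ with correlation $\pm\eta$, Nelson's hypercontractive inequality [20] states that $\mathbb E\,A(g)B(g')\le\|A(g)\|_{1+\eta}\|B(g')\|_{1+\eta}$. Consequently

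$$\frac{1+\eta}\zeta\log\mathbb E\,e^{\frac\zeta{1+\eta}(\psi(X+g)+\psi(Y+g'))}\le\frac1\zeta\log\mathbb E\,e^{\zeta\psi(X+g)}+\frac1\zeta\log\mathbb E\,e^{\zeta\psi(Y+g')}.$$

At exponent 0 there is equality for every correlation. Backward induction gives $V[f_0]\le2G(\beta^2h^2+\beta^2p)$. By (11), $L_m\le2\mathcal P(p)$. Take the infimum over $p$. $\square$

### C. Negative Correlation

In this subsection $h=0$. We will bound $F(0,a,b)$ by one affine function, simultaneously for all $a$ and $b$, and then carry this bound from $t=0$ to $t=\beta^2$.

Fix a partition, and put $\varphi(q)=G(q)-q(1)/2$. The concavity in the next lemma is the property used in [12]. Here it follows from Lemma 2.

**Lemma 4:** The function $\varphi$ is concave on $\mathcal Q_\zeta$. The functional $\mathcal P$ has a minimizer $p$ on $\mathcal Q_\zeta$, and

$$\varphi(q)\le\varphi(\beta^2p)-\frac12\int p\,(q-\beta^2p)\qquad\text{for all }q\in\mathcal Q_\zeta.$$

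*Proof:* Let $z,z'$ be independent fields on the tree with paths $q,q'$. By additivity and (C1),

$$G(q)+G(q')=\mathbb E\log\sum_\alpha2\nu_\alpha\big[\cosh(z(\alpha)+z'(\alpha))+\cosh(z(\alpha)-z'(\alpha))\big].$$

Apply Lemma 2 conditionally on $\nu$. It replaces $z+z'$ and $z-z'$ by independent fields, each with path $q+q'$. This is exactly their joint law when $q$ and $q'$ are both replaced by $(q+q')/2$. So $G(q)+G(q')\le2G((q+q')/2)$. By continuity, $G$ and $\varphi$ are concave.

Now use (5) and the identity $\Psi_k''=1-(\Psi_k')^2$. The derivative of $\varphi$ at $q$ in a direction $\delta$ is $-\frac12\int\pi[q]\,\delta$, where $\pi[q]_l=\hat{\mathbb E}(\Psi_l')^2$. Since $\Psi_l'$ is a martingale bounded by 1, the function $\pi[q]$ belongs to $\mathcal Q_\zeta$ and is at most 1.

It follows that $\mathcal P(p)=\varphi(\beta^2p)+\frac{\beta^2}4(1+\int p^2)$ tends to infinity with $p$, so it has a minimizer. Its derivative there in the feasible direction $\pi[\beta^2p]-p$ is $-\frac{\beta^2}2\int(p-\pi[\beta^2p])^2$. This cannot be negative, so $\pi[\beta^2p]=p$. The stated bound is the tangent inequality for $\varphi$ at $\beta^2p$. $\square$

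The next lemma is the main additional step for $\eta<0$. With the right multiplier $\lambda$, correlation between the two fields cannot increase the value, even if its sign changes from level to level.

**Lemma 5:** Suppose $|\Delta c_l|\le\Delta q_l$ for all $l$, and let $\lambda=-\sum_l\zeta_l\,\Delta c_l$. Then $V[f_\lambda]\le2G(q)$.

*Proof:* By continuity in the exponents, we may assume $\zeta_0>0$.

A further level with exponent 1, variances $|\lambda|$ and covariance $\lambda$ transforms $f_0$ into $f_\lambda+|\lambda|$. With covariance 0, it transforms $f_0$ into $f_0+|\lambda|$. Append this level and again call the last level $k$. It is then enough to prove the following statement:

> Subject to $\sum_l\zeta_l\Delta c_l=0$, the value $V[f_0]$ is largest when all $\Delta c_l$ vanish.

Put

$$e_l=\sum_{j\le l}\zeta_j\Delta c_j,\qquad\theta_l=\sum_{j\le l}\zeta_j\Delta q_j .$$

The constraints become $e_{-1}=e_k=0$ and $|e_l-e_{l-1}|\le\theta_l-\theta_{l-1}$. Use the first form of (5) at level $l$ and the second form at level $l+1$. The products of first derivatives cancel, leaving

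$$\frac{\partial V}{\partial e_l}=\Big(\frac1{\zeta_l}-\frac1{\zeta_{l+1}}\Big)\,\hat{\mathbb E}\,\partial_X\partial_Y\Psi_l\qquad(0\le l<k). \tag{12}$$

We claim that $\partial_X\partial_Y\Psi_l\ge0$ everywhere if $\Delta c_j\ge0$ for all $j>l$. The mixed derivative of $\Psi_k=f_0$ is zero. Suppose that of $\Psi_j$ is nonnegative. Since $\Psi_j$ is also convex, both of its first derivatives are nondecreasing in both variables. The tilted law of $g_j$ has a log-supermodular density, or else is supported on the diagonal line. So the two first derivatives have nonnegative covariance, by the FKG inequality [21] in the first case and Chebyshev's association inequality in the second. The claim for $\Psi_{j-1}$ follows from (4).

By the reflection $Y\mapsto-Y$, we also have $\partial_X\partial_Y\Psi_l\le0$ if $\Delta c_j\le0$ for all $j>l$.

For $0\le\omega\le\theta_k$, define

$$e_l(\omega)=\operatorname{median}\big(-(\omega-\theta_l)_+,\ e_l,\ (\omega-\theta_l)_+\big).$$

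Each of the three sequences has increments bounded in absolute value by $\theta_l-\theta_{l-1}$, and hence so does their median. Thus $e(\omega)$ satisfies the constraints. It is piecewise linear in $\omega$, with $e(0)=0$ and $e(\theta_k)=e$.

Coordinate $l$ moves only when $\theta_l<\omega<\theta_l+|e_l|$. Suppose this holds and $e_l>0$, so that the coordinate is increasing. For $j\ge l$,

$$e_j\ge e_l-(\theta_j-\theta_l)>\omega-\theta_j ,$$

and so $e_j(\omega)=(\omega-\theta_j)_+$. This is nonincreasing in $j$. Therefore all covariances after level $l$ are nonpositive, and (12) is nonpositive at $e(\omega)$.

If $e_l<0$, the coordinate is decreasing and (12) is nonnegative, by the same argument. So $V$ is nonincreasing in $\omega$, which proves the statement. $\square$

The multiplier in Lemma 5 is $\lambda=\int c-c(1)$. Hence (9) gives $F(0,a,b)\le2\varphi(q)-m\int c$. With $p$ as in Lemma 4, we obtain the affine bound

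$$F(0,a,b)\le B-\frac12\int(p_1a+p_2b)\qquad\text{for all }a,b\in\mathcal Q_\zeta, \tag{13}$$

where

$$B=2\varphi(\beta^2p)+\beta^2\int p^2,\qquad p_1=\frac{p+m}2,\qquad p_2=\frac{p-m}2 .$$

**Lemma 6:** Let $-1\le\eta<0$ and $h=0$. For every sequence $m=m_n$,

$$\limsup_{n\to\infty}\Big[F(\beta^2,0,0)+\frac{\beta^2}2\int\xi(p_1,p_2)\Big]\le B.$$

The proof is in the Appendix. Since $\xi(p_1,p_2)=p^2+\eta m^2$, Lemma 6 and (7) give

$$\limsup_{n\to\infty}\max_mL_m\le B+\frac{\beta^2}2\Big(1-\int p^2\Big)=2\min_{\mathcal Q_\zeta}\mathcal P .$$

The partition was arbitrary, so (6) yields

$$\limsup_{n\to\infty}\max_mL_m\le2P(\beta,0). \tag{14}$$

### D. Proof of Theorem 1

For Gaussian weights, Lemma 1 gives the lower bound on $n^{-1}\mathbb E\log Z_2$. Theorem 2 and (3), with Lemma 3 or (14), give the matching upper bound.

For general weights we use Lindeberg's replacement argument, as is standard for the SK model (compare [9]). Replace the pairs $(M_{ij},M_{ji})$ one at a time by Gaussian pairs with the same covariance. The third derivatives of $\log Z_2$ in these variables are $O(n^{-3/2})$. By Taylor's formula, the total change in $\mathbb E\log Z_2$ is $O(\sqrt n)$.

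The first derivatives of $\log Z_2$ are at most $\beta/\sqrt n$ in each $M_{ij}$ and at most $2\beta$ in each $T_i$, in absolute value. The Efron–Stein inequality gives $\operatorname{Var}(\log Z_2)=O(n)$. This proves the first limit in mean square.

Finally,

$$0\le\frac1{\beta n}\log Z_2-\frac1n\max E_2\le\frac{2\log2}\beta .$$

Letting $n\to\infty$ and then $\beta\to\infty$ proves the second limit. $\square$

## IV. CONCLUDING REMARKS

The reductions of [1] show that the three classical cases converge for the same reason. We have shown that, for random weights and zero thresholds, they also have the same optimum to leading order. In particular, the best cycle of a typical symmetric network gains only $o(n)$ energy over its best stable state.

These results concern global optima and free energies. They do not determine which cycle is reached from a given initial state. Two threshold regimes are not covered. Deterministic nonzero thresholds destroy the symmetry needed in Lemma 2, and for $\eta<0$ we have treated only $T=0$.

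## V. APPENDIX: PROOF OF LEMMA 6

We follow Mourrat's contact point method [13], [14], with Panchenko's synchronization argument [22]. Because the bound (13) is affine, no theory of viscosity solutions is needed.

An array $(R^{ij})_{i,j\ge1}$ satisfies the *Ghirlanda–Guerra identities* if

$$\mathbb E\big[f\,K(R^{1,N+1})\big]=\frac1N\,\mathbb Ef\;\mathbb EK(R^{12})+\frac1N\sum_{i=2}^N\mathbb E\big[f\,K(R^{1i})\big] \tag{15}$$

for all $N\ge2$, all bounded measurable $K$, and all bounded measurable functions $f$ of $(R^{ij})_{i<j\le N}$.

We use Panchenko's ultrametricity theorem and Talagrand's positivity principle in the following form [18, Chs. 1–2]. Suppose a bounded real array is symmetric, positive semidefinite, invariant in law under finite permutations of the indices, and satisfies (15). Then almost surely $R^{12}\ge0$, and the smallest of $R^{12},R^{13},R^{23}$ occurs at least twice.

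Suppose the lemma fails. Then for some $\varepsilon\in(0,1)$, along a subsequence on which $m_n$ converges,

$$F(\beta^2,0,0)+\frac{\beta^2}2\int\xi(p_1,p_2)>B+6\varepsilon\beta^2. \tag{16}$$

*Step 1: a contact point.* Enumerate as $K_1,K_2,\dots$ the functions $(\lambda_1R_1+\lambda_2R_2)^d$, with $d\ge1$ an integer and $\lambda_1,\lambda_2\in[0,1]$ rational. They are positive semidefinite kernels bounded by 1. Let $h_j(\sigma)$ be independent centered Gaussian families with these covariances.

Fix $J$ and put $\gamma=n^{1/3}$. For $w\in\mathbb R^J$, define $F(t,a,b,w)$ by adding $\gamma\sum_{j\le J}w_jh_j(\sigma)$ to the exponent in $F$. Formula (8) and properties (C2) and (C3) still apply. By Jensen's inequality,

$$0\le F(t,a,b,w)-F(t,a,b)\le\frac{\gamma^2|w|^2}{2n}.$$

On $[0,\beta^2]\times\mathcal Q_\zeta^2\times\mathbb R^J$ consider

$$\Gamma=F(t,a,b,w)-B+\frac t2\int\xi(p_1,p_2)+\frac12\int\big[(p_1-\varepsilon)a+(p_2-\varepsilon)b\big]-5\varepsilon t-\frac{4\gamma^2}n\sum_{j\le J}(w_j-1)^2 .$$

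By (16), its supremum exceeds $\varepsilon\beta^2$. By (13), it is at most $J\gamma^2/n$ when $t=0$. By (13) and (8), it is everywhere at most a constant minus $\frac\varepsilon2\int(a+b)$. It also tends to $-\infty$ as $|w|\to\infty$.

Hence, for large $n$ in the subsequence, $\Gamma$ attains its maximum at a point with $t>0$ and with $a,b$ bounded independently of $n$. All Gibbs averages below are taken at this point.

Decreasing $t$ cannot increase $\Gamma$. So (8) gives

$$\mathbb E\langle\xi(R)\rangle\le\int\xi(p_1,p_2)-10\varepsilon. \tag{17}$$

Adding a positive multiple of $\mathbf 1_{[\zeta_l,1)}$ to $a$ or $b$ cannot increase $\Gamma$ either. So (8) and (C3) give

$$\mathbb E\big\langle(R_i+\varepsilon)\,\mathbf 1\{\alpha\wedge\alpha'\ge l\}\big\rangle\ge\int_{\zeta_l}^1p_i\qquad(i=1,2;\ 0\le l\le k). \tag{18}$$

*Step 2: the identities (15).* Fix $j\le J$. Let $\Lambda(s)$ be the logarithm of the partition function when $w_j$ is replaced by $w_j+s$, and put $\bar\Lambda=\mathbb E\Lambda$.

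Gaussian integration by parts gives $|\bar\Lambda'(0)|\le2\gamma^2|w_j|$. Stationarity gives $\bar\Lambda'(0)=8\gamma^2(w_j-1)$. Hence $4/5\le w_j\le4/3$. Maximality gives

$$\bar\Lambda(s)-\bar\Lambda(0)-s\,\bar\Lambda'(0)\le4\gamma^2s^2. \tag{19}$$

In particular, $\mathbb E\langle(h_j-\langle h_j\rangle)^2\rangle=\bar\Lambda''(0)/\gamma^2\le8$.

By (C2) and Gaussian concentration, $\mathbb E|\Lambda(s)-\bar\Lambda(s)|=O(\sqrt n)$ for $|s|\le1$. Since $\Lambda$ is convex, $\Lambda'(0)$ lies between its difference quotients at $\pm s$. Together with (19), this gives

$$\mathbb E\,|\Lambda'(0)-\bar\Lambda'(0)|\le4\gamma^2s+O(\sqrt n/s)\qquad(0<s\le1).$$

Take $s=n^{-1/12}$ and recall that $\Lambda'(0)=\gamma\langle h_j\rangle$. We obtain

$$\mathbb E\big\langle|h_j-\mathbb E\langle h_j\rangle|\big\rangle=O(n^{1/4})=o(\gamma). \tag{20}$$

Let $R^{ii'}$ be the pair of overlaps of independent Gibbs samples $\sigma^i,\sigma^{i'}$. For a bounded function $f$ of the first $N$ samples, integration by parts gives

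$$\mathbb E\langle f\,h_j(\sigma^1)\rangle=w_j\gamma\;\mathbb E\Big\langle f\Big(\sum_{i=1}^NK_j(R^{1i})-N\,K_j(R^{1,N+1})\Big)\Big\rangle .$$

Subtract $\mathbb E\langle f\rangle\,\mathbb E\langle h_j\rangle$ and divide by $w_j\gamma$. The self-overlap $R^{11}$ is constant, so its contribution cancels. By (20), identity (15) holds for $K=K_j$ with error $o(1)$.

Take a subsequential limit in law of the overlaps and of $\alpha\wedge\alpha'$, first as $n\to\infty$ and then as $J\to\infty$. The $K_j$ and the constants span all polynomials in two variables. So the limiting array of pairs satisfies (15) for all $K$. Inequalities (17) and (18) persist, with $m=\lim m_n$.

*Step 3: the two overlaps are ordered alike.* The theorem quoted above applies to each of the limiting arrays $R_1$, $R_2$ and $R_1+R_2$. In particular, $R_1$ and $R_2$ are nonnegative.

Suppose the support of $R^{12}$ contained two points that are strictly ordered in opposite ways by their two coordinates. By (15) with $N=2$, with positive probability we would have $R_1^{12}<R_1^{13}$ and $R_2^{12}>R_2^{13}$. Ultrametricity then forces $R_1^{23}=R_1^{12}$ and $R_2^{23}=R_2^{13}$. This makes $(R_1+R_2)^{23}$ strictly smaller than both $(R_1+R_2)^{12}$ and $(R_1+R_2)^{13}$, which is impossible.

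The support is therefore totally ordered. So $(R_1^{12}+\varepsilon,R_2^{12}+\varepsilon)$ has the law of $(r_1(U),r_2(U))$, where $U$ is uniform on $[0,1]$ and $r_1,r_2$ are nonnegative and nondecreasing.

*Step 4: the contradiction.* The event in (18) has probability $1-\zeta_l$. Hence $\int_s^1r_i\ge\int_s^1p_i$ at each $s=\zeta_l$, and trivially at $s=1$. The left side is concave in $s$, and the right side is affine between these points. So the inequality holds for all $s$. It follows that

$$\int r_i\,g\ge\int p_i\,g$$

for every bounded, nonnegative, nondecreasing function $g$.

Assume $m\ge0$, so that $p_1$ is such a function; otherwise exchange the indices 1 and 2. Then

$$\int r_1r_2\ge\int p_1r_2\ge\int p_1p_2,\qquad\int(r_1+r_2)^2\ge\int p\,(r_1+r_2)\ge\int p^2 .$$

Now $\xi(R)=(1+\eta)(R_1+R_2)^2+4|\eta|R_1R_2$, and both coefficients are nonnegative. Since $|R_1+R_2|\le1$, we conclude that

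$$\int\xi(p_1,p_2)\le\mathbb E\,\xi(R_1+\varepsilon,R_2+\varepsilon)\le\mathbb E\,\xi(R)+8\varepsilon .$$

This contradicts (17). $\square$
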